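\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
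\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\bs}{\mathsf{s}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dbl}{d_{\mathrm{BL}}}
\DeclareMathOperator{\tr}{tr}

\title{Dimension-Free Rates for Particle Approximations of\\ Partially Observed Control with Lipschitz Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the weighted particle scheme of Lauri\`ere, Tan and Yang for stochastic control under partial observation, with $N$ particles and time step $\Delta t$. The data are bounded, Lipschitz in the state, $\frac12$-H\"older in time, and $\beta$-H\"older in an action from a compact subset of $\R^m$. The noise may degenerate. If only the drift and the running cost are controlled, the error in the value is $O(N^{-1/2}+\Delta t^{1/2})$ in every state dimension, and this order is optimal. If the volatilities and the observation drift are also controlled, the same bound holds for finite action sets, up to a factor $\log^{3/2}N$ in the particle term. That term is unchanged when these three coefficients are polynomials in a continuous action. Without such structure we obtain the exponent $\beta/(m+2\beta)$ in both parameters, up to logarithms. We deduce that the scheme converges without the earlier restriction to uncontrolled common volatility and observation drift. We also prove convergence for partially observed mean-field control with bounded data that are Lipschitz in the filter for the bounded-Lipschitz distance.
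\end{abstract}

{\bf Key words.} Stochastic optimal control; Partial observation; Particle method; Convergence rate; Chaining

{\bf MSC codes.} 65C35, 49M25, 93E11, 93E20

\section{Introduction}

Many controlled systems can be watched only through a noisy sensor. The natural state of such a problem is the filter, that is, the conditional law of the hidden process given the observations \cite{Ben}. It is infinite-dimensional, and a numerical method has to replace it by something finite.

Lauri\`ere, Tan and Yang \cite{LTY} replace it by $N$ particles with likelihood weights. A planner sees all the particles and applies one action to all of them. After an Euler discretization, this is a fully observed problem with value $V_0^{N,\Delta t}$. Their main result \cite[Theorem 2.7]{LTY} is that $V_0^{N,\Delta t}$ converges to the true value $V_0$, for bounded Lipschitz coefficients and uniformly continuous costs, provided the common volatility $\sigma_0$ and the observation drift $h$ are uncontrolled. It gives no rate.

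The difficulty is that the planner can fit the control to the sample. With Lipschitz data, one might expect the resulting gain to be as large as the Wasserstein error of an empirical measure, which is $N^{-1/d}$ in dimension $d\ge3$. This does happen when the data are merely continuous in the action (Section~\ref{sec:examples}). We show that H\"older continuity in the action, of any exponent, removes the dependence of the rate on $d$. The proof measures the amount of information about the control that is needed to reproduce a particle to a given accuracy.

The contributions are the following. Unless stated otherwise, the data are bounded, Lipschitz in the state, $\frac12$-H\"older in time and $\beta$-H\"older in $a\in A$, with $A\subset\R^m$ compact. No ellipticity or convexity is needed.
\begin{itemize}
\item {\bf The optimal rate for drift control.} If the private volatility $\sigma$, as well as $\sigma_0$ and $h$, is uncontrolled, then $|V_0^{N,\Delta t}-V_0|\le C(N^{-1/2}+\Delta t^{1/2})$. Neither exponent can be improved in this class.

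\item {\bf Controlled noise and observation.} When all coefficients are controlled and $A$ is finite, the error is at most $C(N^{-1/2}\log^{3/2}N+\Delta t^{1/2})$. The particle term is the same for any $A$ if $(\sigma,\sigma_0,h)$ is polynomial in $a$. In general both exponents are at least $\beta/(m+2\beta)$, up to logarithms. These bounds also control the loss incurred when the particle policy is applied to the true system (Theorem~\ref{thm:main}).

\item {\bf Convergence under weaker hypotheses.} The scheme converges under the standing assumption of \cite{LTY} alone, which allows continuous costs of polynomial growth. The coefficients $\sigma_0$ and $h$ may be controlled (Corollary~\ref{cor:qual}).

\item {\bf Mean-field control.} Convergence of the mean-field version of the scheme was left open in \cite[Section 2.3]{LTY}. We prove it when the data are also Lipschitz in the filter, for the bounded-Lipschitz distance. We obtain rates when the drift and the costs depend on finitely many bounded Lipschitz statistics of the filter (Theorem~\ref{thm:mf}).
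\end{itemize}
Throughout, ``dimension-free'' refers to exponents. The constants may depend on $d$.

\paragraph{Related works.}
The closest result on the particle error is due to Bayraktar, Ekren, He and Zhang \cite[Theorem 3.1]{BEHZ}. They prove the sharp order $N^{-1/2}$ in continuous time on the torus, for constant volatilities, uncontrolled $h$, and data with more than $d/2+2$ derivatives in the state. Their proof uses a negative Sobolev norm, for which this smoothness is needed. Here one bounded derivative suffices in every dimension, the volatilities may depend on the state and the action, and time is discretized. On the other hand, they need only continuity in the action, they allow general smooth dependence on the filter, and they obtain some bounds of order $1/N$. Bouchard and Tan \cite{BT} proved the limit theorem on which \cite{LTY} rests. They also give Wasserstein rates for drift control along a nondegenerate common noise, and the order $1/N$ in a regular convex setting. Dimension-dependent rates for related equations on the Wasserstein space appear in \cite{BEZ}. When each particle has its own action and the mean-field costs are Lipschitz, the optimal rate does depend on the dimension \cite{Mun}. Partially observed mean-field control goes back to \cite{BLM}, and the uncontrolled particle approximation is studied in \cite{DLY}.

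For piecewise constant controls under full observation, Krylov \cite{Kry} obtained the order $1/6$, and Jakobsen, Picarelli and Reisinger \cite{JPR} the order $1/4$. Under partial observation, convergence of time discretizations and near-optimality of the resulting policies are studied in \cite{LTT,DPY}. We know of no earlier rate for the partially observed value with controlled noise.

Several of our tools are borrowed. Comparison with a limiting system driven by the planner's control, followed by freezing of the private noises, is used in \cite{BEHZ}. Chaining and Maurey's sampling argument for convex hulls are classical \cite{VW}. Melnikov and Milz \cite{MM} use entropy bounds to get Monte Carlo rates for ensembles of control-affine ordinary differential equations. Bounding the bias of an adaptive choice by its description length comes from adaptive data analysis \cite{Dwork}, and a chained information bound is in \cite{AAV}. Completing a martingale to a prescribed variance is a device from martingale limit theory \cite{Bol}. In Section~\ref{sec:time} we use the greedy balancing bound of \cite{DS}, and a coupling in the spirit of the Brownian Burke theorem \cite{OY}. The versions we need are proved below.

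\paragraph{Organization of the paper.}
Section~\ref{sec:problem} describes the problem and the scheme, and derives the main theorem from two propositions. These are proved in Sections~\ref{sec:particle} and~\ref{sec:time}. Section~\ref{sec:mf} treats the mean-field problem, Section~\ref{sec:examples} gives lower bounds, and Section~\ref{sec:ccl} lists what remains open.

\section{Problem formulation and convergence rates}\label{sec:problem}

Fix $T>0$, a compact set $A\subset\R^m$ and a probability measure $\mu_0$ on $\R^d$.

\subsection{The control problem with partial observation}

The data are functions $(b,\sigma,\sigma_0,h,f)$ from $[0,T]\times\R^d\times A$ to $\R^d\times\R^{d\times d}\times\R^{d\times d}\times\R^d\times\R$, and $g:\R^d\to\R$. The hidden state follows $\dd X=b\,\dd t+\sigma\,\dd W+\sigma_0\,\dd B$, and the controller observes $\dd U=h\,\dd t+\dd B$.

\paragraph{The reference probability.}
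As in \cite{LTY}, we work under a probability $\Q$ for which $U$ is a Brownian motion. We write $\E$ and $\|\cdot\|_p$ for its expectation and its $L^p$ norm. Let $U,W^0,W^1,\dots$ be Brownian motions in $\R^d$ and let $\xi_0,\xi_1,\dots$ have law $\mu_0$, all independent. For a control $\alpha$ and $k\ge0$, let
\begin{equation}\label{eq:XL}
\begin{aligned}
\dd X^k_t&=(b-\sigma_0h)\,\dd t+\sigma\,\dd W^k_t+\sigma_0\,\dd U_t, & X_0^k&=\xi_k,\\
\dd L^k_t&=L^k_t\,h\cdot\dd U_t, & L^k_0&=1,
\end{aligned}
\end{equation}
with coefficients evaluated at $(t,X^k_t,\alpha_t)$. Index $0$ is the true system. Let $\Ac$ be the set of $A$-valued processes that are predictable for the filtration of $U$. The cost and the value are
\[
J(\alpha):=\E\Big[\int_0^TL^0_tf(t,X^0_t,\alpha_t)\,\dd t+L_T^0g(X_T^0)\Big],\qquad V_0:=\inf_{\alpha\in\Ac}J(\alpha).
\]

\begin{assumption}\label{ass}
There are $K>0$ and $\beta\in(0,1]$ such that each $\varphi\in\{b,\sigma,\sigma_0,h,f,g\}$ is bounded by $K$ and satisfies
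\[
|\varphi(t,x,a)-\varphi(t',x',a')|\le K\big(|t-t'|^{1/2}+|x-x'|+|a-a'|^\beta\big).
\]
\end{assumption}

Constants $C$ may depend on the data, on a test function and on an integrability exponent. They never depend on $N$, $\Delta t$, the control or the time $t$. For $0<\rho\le2$ we fix a Borel map $\pi_\rho:A\to A$ that takes at most $C\rho^{-m}$ values and satisfies $|\pi_\rho(a)-a|\le\rho$.

\paragraph{An extended state.}
Put $Z^k:=(X^k,Y^k,\int_0^\cdot f(t,X^k_t,\alpha_t)\,\dd t)$ with $Y^k:=\log L^k$, and $\bW^k:=(W^k,U)$. Then
\begin{equation}\label{eq:Z}
\dd Z^k_t=\bb(t,Z^k_t,\alpha_t)\,\dd t+\bs(t,Z^k_t,\alpha_t)\,\dd\bW^k_t,\qquad
\bb:=\begin{pmatrix}b-\sigma_0h\\-|h|^2/2\\ f\end{pmatrix},\quad
\bs:=\begin{pmatrix}\sigma&\sigma_0\\0&h^\top\\0&0\end{pmatrix}.
\end{equation}
These coefficients are bounded and have the regularity in Assumption~\ref{ass}. Write $z=(x,y,\iota)$. A \emph{test function} is a function $F(z,a)=e^y\varphi(x,\iota,a)$ with $\varphi$ bounded, Lipschitz in $(x,\iota)$ and $\beta$-H\"older in $a$. Since $L^k$ is a martingale, the cost of particle $k$ is $\E F_*(Z_T^k)$, where $F_*:=e^y(g(x)+\iota)$. We truncate $\iota$ at $\pm KT$, so that $F_*$ is a test function.

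We shall often use the following standard estimate.

\begin{lemma}\label{lem:stab}
Let $\bW$ be a Brownian motion in some filtration, let $\alpha$ be predictable, and let $Z$ solve \eqref{eq:Z} with noise $\bW$. Suppose that a progressively measurable process $\tilde Z$ satisfies
\[
\tilde Z_t=Z_0+\int_0^t\bb(s,\tilde Z_s,\alpha_s)\,\dd s+\int_0^t\bs(s,\tilde Z_s,\alpha_s)\,\dd\bW_s+\Rc_t .
\]
Then $\sup_t\|\tilde Z_t-Z_t\|_p\le C\sup_t\|\Rc_t\|_p$ for $p\ge2$.
\end{lemma}

\begin{proof}
By the Burkholder--Davis--Gundy inequality, $\|\tilde Z_t-Z_t\|_p^p\le C\|\Rc_t\|_p^p+C\int_0^t\|\tilde Z_s-Z_s\|_p^p\,\dd s$. Apply Gronwall's lemma.
\end{proof}

We call $\Rc$ the \emph{remainder} of $\tilde Z$. In $Z^k$ and in all its approximations below, the $y$-coordinate is a bounded term plus a stochastic integral with bounded integrand. Hence $e^{\pm y}$ has uniformly bounded moments of every order. For such variables and random actions $a,a'$, H\"older's inequality gives
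\begin{equation}\label{eq:F}
\|F(Z,a)-F(Z',a')\|_p\le C\big\|\,|Z-Z'|+|a-a'|^\beta\big\|_{2p}.
\end{equation}

\subsection{Error of the controlled particle system}

We distinguish four cases, with rates $\varepsilon_N$ for $N\ge2$ particles and $\varepsilon'_n$ for $n\ge2$ time steps. Set
\[
\gamma:=\frac{\beta}{m+2\beta}.
\]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cl|cc}
\hline
& Hypothesis, in addition to Assumption~\ref{ass} & $\varepsilon_N$ & $\varepsilon'_n$\\
\hline
(a) & $\sigma,\sigma_0,h$ do not depend on $a$ & $N^{-1/2}$ & $n^{-1/2}$\\
(b) & $A$ is finite & $N^{-1/2}\log^{3/2}N$ & $n^{-1/2}$\\
(c) & $(\sigma,\sigma_0,h)$ has finite rank in $a$ & $N^{-1/2}\log^{3/2}N$ & $(n^{-1}\log n)^\gamma$\\
(d) & none & $(N^{-1}\log^3N)^\gamma$ & $(n^{-1}\log n)^\gamma$\\
\hline
\end{tabular}
\end{center}
Finite rank means that the entries of $(\sigma,\sigma_0,h)(t,x,\cdot)$, as $(t,x)$ varies, span a finite-dimensional space of functions on $A$. This covers polynomials in $a$ of bounded degree with coefficients depending on $(t,x)$. It places no restriction on $b$ or $f$.

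\paragraph{The continuous-time particle system.}
Let $\mathbb F^N=(\Fc^N_t)$ be the augmented filtration of $U$ and $(\xi_k,W^k)_{1\le k\le N}$. Let $\Ac_N$ be the set of $A$-valued $\mathbb F^N$-predictable processes, and set
\[
J^N(\alpha):=\frac1N\sum_{k=1}^N\E\Big[\int_0^TL^k_tf(t,X^k_t,\alpha_t)\,\dd t+L_T^kg(X_T^k)\Big],\qquad V_0^N:=\inf_{\alpha\in\Ac_N}J^N(\alpha).
\]
The true cost $J(\alpha)$ makes sense for $\alpha\in\Ac_N$ too. The variables $(\xi_k,W^k)_{k\ge1}$ are independent of $(\xi_0,W^0,U)$, and freezing them turns $\alpha$ into an element of $\Ac$. For $\alpha\in\Ac$, all the particles have the same law. Therefore
\begin{equation}\label{eq:freeze}
J(\alpha)\ge V_0\quad\text{for }\alpha\in\Ac_N,\qquad J^N(\alpha)=J(\alpha)\quad\text{for }\alpha\in\Ac.
\end{equation}
The main estimate says that no control can make the particles that it sees look very different from the one that it does not see.

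\begin{proposition}\label{prop:particle}
Let Assumption~\ref{ass} hold, let $F$ be a test function and let $p\ge2$. In each of the cases (a)--(d), for all $\alpha\in\Ac_N$ and $0<t\le T$,
\begin{equation}\label{eq:particle}
\Big\|\frac1N\sum_{k=1}^NF(Z^k_t,\alpha_t)-\E\big[F(Z^0_t,\alpha_t)\,\big|\,\Fc^N_T\big]\Big\|_p\le C\varepsilon_N .
\end{equation}
In particular, $|J^N(\alpha)-J(\alpha)|\le C\varepsilon_N$.
\end{proposition}

\paragraph{The discrete-time particle system.}
Let $\Delta t:=T/n$ and $t_i:=i\Delta t$. Let $\Ac_{N,\Delta t}$ consist of the controls that equal an $\Fc^N_{t_i}$-measurable action $\alpha_i$ on each $(t_i,t_{i+1}]$, and put $\Ac_{\Delta t}:=\Ac\cap\Ac_{N,\Delta t}$. The scheme of \cite{LTY} is the Euler scheme for $(X^k,\log L^k)$. In our notation, $Z^{k,\Delta t}_0=Z^k_0$ and
\[
Z^{k,\Delta t}_{t_{i+1}}=Z^{k,\Delta t}_{t_i}+\bb(t_i,Z^{k,\Delta t}_{t_i},\alpha_i)\Delta t+\bs(t_i,Z^{k,\Delta t}_{t_i},\alpha_i)(\bW^k_{t_{i+1}}-\bW^k_{t_i}).
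\]
Its value $V_0^{N,\Delta t}$ is the infimum over $\Ac_{N,\Delta t}$ of
\[
J^{N,\Delta t}(\alpha):=\frac1N\sum_{k=1}^N\E\Big[\sum_{i=0}^{n-1}L^{k,\Delta t}_{t_i}f(t_i,X^{k,\Delta t}_{t_i},\alpha_i)\Delta t+L^{k,\Delta t}_Tg(X_T^{k,\Delta t})\Big].
\]
The discrete weights are martingales, so the $k$-th expectation equals $\E F_*(Z^{k,\Delta t}_T)$. The piecewise constant extension of $Z^{k,\Delta t}$ has a remainder of order $\sqrt{\Delta t}$ in every $L^p$. By Lemma~\ref{lem:stab} and \eqref{eq:F},
\begin{equation}\label{eq:euler}
\sup_t\|Z^{k,\Delta t}_t-Z^k_t\|_p+|J^{N,\Delta t}(\alpha)-J^N(\alpha)|\le C\sqrt{\Delta t},\qquad\alpha\in\Ac_{N,\Delta t}.
\end{equation}
The remaining source of error is the restriction to piecewise constant controls.

\begin{proposition}\label{prop:time}
Let Assumption~\ref{ass} hold. In each of the cases (a)--(d),
\[
\inf_{\alpha\in\Ac_{\Delta t}}J(\alpha)\le V_0+C\varepsilon'_n.
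\]
\end{proposition}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. In each of the cases (a)--(d), for all $N,n\ge2$,
\[
0\le V_0-V_0^N\le C\varepsilon_N,\qquad
-C\big(\varepsilon_N+\sqrt{\Delta t}\big)\le V_0^{N,\Delta t}-V_0\le C\varepsilon'_n .
\]
If $\alpha\in\Ac_{N,\Delta t}$ satisfies $J^{N,\Delta t}(\alpha)\le V_0^{N,\Delta t}+\eta$, then
\begin{equation}\label{eq:policy}
0\le J(\alpha)-V_0\le\eta+C(\varepsilon_N+\varepsilon'_n).
\end{equation}
\end{theorem}

\begin{proof}
The bounds on $V_0^N$ follow from \eqref{eq:freeze} and Proposition~\ref{prop:particle}. Together with \eqref{eq:euler}, these also give
\[
V_0\le J(\alpha)\le J^{N,\Delta t}(\alpha)+C\big(\varepsilon_N+\sqrt{\Delta t}\big),\qquad\alpha\in\Ac_{N,\Delta t}.
\]
This proves the lower bound on $V_0^{N,\Delta t}$. For $\alpha\in\Ac_{\Delta t}$, \eqref{eq:freeze} and \eqref{eq:euler} give $J^{N,\Delta t}(\alpha)\le J(\alpha)+C\sqrt{\Delta t}$. As $\sqrt{\Delta t}\le C\varepsilon_n'$, Proposition~\ref{prop:time} yields the upper bound. That bound and the last display give \eqref{eq:policy}.
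\end{proof}

\begin{remark}
A control in $\Ac_{N,\Delta t}$ can be used on the true system: the controller simulates $(\xi_k,W^k)_{1\le k\le N}$ and feeds the actual observations to the particles. The cost of doing so is $J(\alpha)$. Thus \eqref{eq:policy} is a guarantee for a trained policy, with $\eta$ the optimization error.
\end{remark}

The hypotheses of the next result are those of \cite[Assumption 1]{LTY}. It contains \cite[Theorem 2.7]{LTY} and drops all the additional conditions of that theorem.

\begin{corollary}\label{cor:qual}
Let $b,\sigma,\sigma_0,h$ be bounded, continuous, and Lipschitz in $x$ uniformly in $(t,a)$. Let $f,g$ be continuous with $|f|+|g|\le C(1+|x|^q)$, and let $\mu_0$ have a finite moment of order $p>q\ge1$. Then $V_0^N\to V_0$ and $V_0^{N,\Delta t}\to V_0$ as $N\to\infty$ and $\Delta t\to0$.
\end{corollary}

\begin{proof}
Take a finite Lipschitz partition of unity $(\chi_i)$ on $[0,T]\times A$ with supports of diameter at most $\eta$, and a point $(s_i,a_i)$ in each support. Replace each $\varphi\in\{b,\sigma,\sigma_0,h\}$ by $\sum_i\chi_i(t,a)\varphi(s_i,x,a_i)$. This preserves the bounds and the Lipschitz constants in $x$, and the new functions converge locally uniformly as $\eta\to0$. Approximate $f,g$ locally uniformly by bounded Lipschitz functions with a common growth bound of order $q$. The new data satisfy Assumption~\ref{ass}, so Theorem~\ref{thm:main} applies to them.

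It remains to show that the costs converge as $\eta\to0$, uniformly in $N$, $\Delta t$ and $\alpha$. Let $\omega_\eta(R)$ be the largest change in the coefficients of $(X,Y)$ on $\{|x|\le R\}$. It is uniformly bounded and tends to $0$ for each $R$. For any particle, in continuous or discrete time, Gronwall's lemma gives
\[
\E\sup_t|(X_t,Y_t)-(X^\eta_t,Y^\eta_t)|^2\le C\,\E\,\omega_\eta\big(\sup_t|X_t|\big)^2 .
\]
The right side tends to $0$ uniformly, because $\sup_t|X_t|$ is bounded in $L^p$. Since $p>q$, the variables $\sup_tL_t(1+|X_t|^q)$ and their analogues for the new data are bounded in $L^{p'}$ for some $p'>1$. Continuity of $f,g$ and uniform integrability now give the claim.
\end{proof}

\subsection{Extension to mean-field control with partial observation}

We now let $b,\sigma,\sigma_0,f,g$ depend also on $\mu\in\Pc(\R^d)$. Let $\dbl(\mu,\mu')$ be the supremum of $|\mu(\varphi)-\mu'(\varphi)|$ over $1$-Lipschitz functions with $|\varphi|\le1$.

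\begin{assumption}\label{ass:mf}
Assumption~\ref{ass} holds with the extra term $K\dbl(\mu,\mu')$ on the right side.
\end{assumption}

In the true system, the measure argument is the filter
\begin{equation}\label{eq:filter}
\mu_t(\varphi)=\frac{\E[L^0_t\varphi(X_t^0)\mid U_s,\,s\le t]}{\E[L^0_t\mid U_s,\,s\le t]}.
\end{equation}
In the particle system it is $\mu_t^N:=\sum_{k=1}^NL^k_t\delta_{X^k_t}/\sum_{k=1}^NL^k_t$, and likewise in the Euler scheme. This measure is a globally Lipschitz function of $(X^k_t,Y^k_t)_{k\le N}$, so the particle system is well posed. The values $V_0$, $V^N_0$ and $V_0^{N,\Delta t}$ are defined as before.

\begin{theorem}\label{thm:mf}
Let Assumption~\ref{ass:mf} hold.
\begin{enumerate}
\item[(i)] For each $\alpha\in\Ac$, the true system \eqref{eq:XL}, \eqref{eq:filter} has a unique solution. Moreover, $V_0^N\to V_0$ and $V_0^{N,\Delta t}\to V_0$ as $N\to\infty$ and $\Delta t\to0$.
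\item[(ii)] Suppose that $\sigma,\sigma_0$ do not depend on $\mu$. Suppose also that $b,f,g$ depend on $\mu$ as uniformly Lipschitz functions of $\mu(\phi)$, where $\phi:\R^d\to\R^{m'}$ is bounded and Lipschitz. Then $|V_0^N-V_0|\le C\varepsilon_N$ in cases (a)--(c), and $|V_0^{N,\Delta t}-V_0|\le C(N^{-1/2}+\Delta t^{1/2})$ in case (a).
\end{enumerate}
\end{theorem}

\section{The particle error}\label{sec:particle}

In this section we prove Proposition~\ref{prop:particle}. Fix $\alpha\in\Ac_N$. We write the proof for $t=T$. For $t<T$ it applies on $[0,t]$ with the same constants.

\subsection{Codes and chaining}

The particles are dependent through the control. We first bound the effect of this dependence when it passes through a short list of integers.

\begin{definition}\label{def:code}
Let $\zeta^0,\dots,\zeta^N$ be real random variables and let $\Kc$ be a $\sigma$-field. A $\Kc$-measurable random vector $\theta\in\mathbb Z^D$ is a \emph{code} for $(\zeta^k)$ if there are a $\sigma$-field $\Kc_0\subset\Kc$ and $\Kc_0$-measurable random probability measures $\nu_\vartheta$, indexed by the possible values of $\theta$, with the following properties.
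\begin{enumerate}
\item[(i)] The conditional law of $\zeta^0$ given $\Kc$ is $\nu_\theta$.
\item[(ii)] For every $\vartheta$ and every nonnegative $\Kc_0\otimes\mathcal B(\R)$-measurable function $G$,
\[
\E\Big[\one_{\{\theta=\vartheta\}}\prod_{k=1}^NG(\zeta^k)\,\Big|\,\Kc_0\Big]\le\nu_\vartheta(G)^N .
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:code}
Let $\theta\in\mathbb Z^D$ be a code for $(\zeta^k)$. Suppose that $\E|\theta_i|\le B$ for all $i$, with $B\ge2$, and that $\|\zeta^k\|_{2p}\le s$ for $0\le k\le N$. Then
\[
\Big\|\frac1N\sum_{k=1}^N\zeta^k-\E[\zeta^0\mid\Kc]\Big\|_p\le C_p\,s\sqrt{\frac{D\log B}{N}} .
\]
\end{lemma}

\begin{proof}
Put $\ell(\vartheta):=2\sum_i\log(2+2|\vartheta_i|)$, so that $\sum_\vartheta e^{-\ell(\vartheta)}\le1$. By Markov's inequality, $\Q(\log(2+2|\theta_i|)>\log(2+2B)+u)\le e^{-u}$. Hence $\|\ell(\theta)\|_p\le C_pD\log B$.

We have $e^{u-u^2}\le1+u+u^2$ for all real $u$. For $u\ge-\frac12$ this follows from $\log(1+u)\ge u-u^2$. For $u<-\frac12$ the left side is below $\frac34$ and the right side is above $\frac34$. Let $m_\vartheta$ and $v_\vartheta$ be the first and second moments of $\nu_\vartheta$, and let $\lambda>0$. The functions
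\[
G_\pm(x):=\exp\big(\pm\lambda(x-m_\vartheta)-\lambda^2(x^2+v_\vartheta)\big)
\]
then satisfy $\nu_\vartheta(G_\pm)\le1$. We set $G_\pm=0$ where $v_\vartheta=\infty$. By (i), $v_\theta$ is almost surely finite.

Let $\Delta:=N^{-1}\sum_{k=1}^N\zeta^k-m_\theta$ and $S:=N^{-1}\sum_{k=1}^N(\zeta^k)^2+v_\theta$. Apply (ii) to $G_\pm$, multiply by $e^{-\ell(\vartheta)}$ and sum over $\vartheta$. This gives
\[
\E\exp\big(N\lambda|\Delta|-N\lambda^2S-\ell(\theta)\big)\le2 .
\]
The positive part of the exponent therefore has $L^p$ norm at most $C_p$. Since $\|S\|_p\le2s^2$,
\[
\|\Delta\|_p\le\frac{C_pD\log B}{N\lambda}+2\lambda s^2 .
\]
Take $\lambda=s^{-1}\sqrt{D\log B/N}$.
\end{proof}

Let $j_*:=\lceil\log_4N\rceil$ and $\alpha^j:=\pi_{2^{-j/\beta}}(\alpha)$. We label the values of $\alpha^j$ by positive integers of size at most $C2^{jm/\beta}$. For $0\le j\le j_*$ and $0\le k\le N$, we shall construct processes $Z^{k,j}$ such that
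\begin{equation}\label{eq:level}
\|Z^{k,j}_T-Z^k_T\|_p\le C2^{-j}\qquad\text{for every }p\ge2.
\end{equation}
The constructions use auxiliary random variables, independent of each other and of everything else. When applying Lemma~\ref{lem:stab}, we put them in the initial $\sigma$-field. Let $\Kc$ be generated by $\Fc_T^N$ and all auxiliary variables except those carrying the particle index $0$. Replacing $\Fc^N_T$ by $\Kc$ does not change the conditional expectation in \eqref{eq:particle}.

Set $F^{k,j}:=F(Z_T^{k,j},\alpha^j_T)$, $F^{k,-1}:=0$ and $\zeta^{k,j}:=F^{k,j}-F^{k,j-1}$. By \eqref{eq:F} and \eqref{eq:level}, $\|\zeta^{k,j}\|_{2p}\le C2^{-j}$ and $\|F^{k,j_*}-F(Z^k_T,\alpha_T)\|_p\le CN^{-1/2}$. Suppose that $(\zeta^{k,j})_k$ has a code with parameters $D_j$ and $B_j$ as in Lemma~\ref{lem:code}. Then the left side of \eqref{eq:particle} is at most
\begin{equation}\label{eq:chain}
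\frac C{\sqrt N}\Big(1+\sum_{j=0}^{j_*}2^{-j}\sqrt{D_j\log B_j}\Big).
\end{equation}
The critical code length is thus $D_j\approx4^j$, which is the number of steps of an Euler scheme with accuracy $2^{-j}$.

\subsection{Uncontrolled noise}

Assume (a). We go below the critical length by solving the noise part exactly, and by applying the drift afterwards in a few jumps.

\paragraph{Construction.}
Fix $j$ and $k$. Let $H:=T2^{-j}$, $u_i:=iH$ and $n_j:=\lceil2^{j(1-2\gamma)}\rceil$. Let $\check\alpha:=\pi_\rho(\alpha)$ with $\rho:=2^{-j/(m+2\beta)}$. This coarse control has at most $Cn_j$ values, and $|\check\alpha-\alpha|^\beta\le2^{-j\gamma}$. For each of its values $c$, let $o_{i,c}$ be the time that $\check\alpha$ spends at $c$ during $[u_i,u_{i+1})$, rounded down to a multiple of $H4^{-j}$. Let $\tau_{i,1},\dots,\tau_{i,n_j}$ be auxiliary uniform times in this interval, shared by all particles.

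Define $\tilde Z=Z^{k,j}$ as follows. It starts at $Z^k_0$ and solves $\dd\tilde Z_t=\bs(t,\tilde Z_t)\,\dd\bW^k_t$ on each $[u_i,u_{i+1})$. At time $u_{i+1}$ it jumps by
\[
\sum_co_{i,c}\,\bb(u_i,\tilde Z_{u_i},c)+\frac H{n_j}\sum_{l=1}^{n_j}\Xi_i(\tau_{i,l}),
\qquad \Xi_i(s):=\bb(s,\tilde Z_s,\alpha^j_s)-\bb(u_i,\tilde Z_{u_i},\check\alpha_s).
\]
The process is adapted, and each jump is bounded by $CH$.

\paragraph{Accuracy.}
The jump minus $\int_{u_i}^{u_{i+1}}\bb(s,\tilde Z_s,\alpha_s)\,\dd s$ equals
\begin{equation}\label{eq:mds}
\frac H{n_j}\sum_{l=1}^{n_j}\Big(\Xi_i(\tau_{i,l})-\frac1H\int_{u_i}^{u_{i+1}}\Xi_i(s)\,\dd s\Big),
\end{equation}
up to rounding errors of size $CH2^{-j}$. Reveal first all the original variables, and then the times $\tau_{i,l}$ in lexicographic order. As $\Xi_i$ involves only the sampling times of earlier intervals, the terms in \eqref{eq:mds} are martingale differences. Moreover, $\|\Xi_i(s)\|_p\le C(H^{1/2}+2^{-j\gamma})\le C2^{-j\gamma}$. By Burkholder's inequality, every partial sum of these $2^jn_j$ terms has $L^p$ norm at most
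\[
C\sqrt{2^jn_j}\;\frac H{n_j}\,2^{-j\gamma}\le C2^{-j}.
\]
The drift over the current, incomplete interval is at most $CH$. So the remainder of $\tilde Z$ is of order $2^{-j}$, and Lemma~\ref{lem:stab} gives \eqref{eq:level}.

\paragraph{The code.}
Let $\theta$ list the integers $o_{i,c}4^j/H$ and the labels of $\alpha^j_{\tau_{i,l}}$, $\check\alpha_{\tau_{i,l}}$ and $\alpha^j_T$, together with the same quantities at level $j-1$ if $j\ge1$. Then
\[
D_j\le C2^jn_j\le C4^{j(1-\gamma)},\qquad\log B_j\le C(1+j).
\]
For a possible value $\vartheta$, run the constructions at both levels with these integers frozen at $\vartheta$. In place of $\zeta^{k,j}$ we obtain a variable $\Phi_\vartheta(\xi_k,W^k,U,\tau)$, where $\tau$ collects the sampling times and the Borel function $\Phi_\vartheta$ does not depend on $k$.

Between jumps the equation is uncontrolled, so two solutions agree almost surely on the event that their initial values agree. Induction over the intervals gives $\zeta^{k,j}=\Phi_\vartheta(\xi_k,W^k,U,\tau)$ on $\{\theta=\vartheta\}$. Take $\Kc_0:=\sigma(U,\tau)$, and let $\nu_\vartheta$ be the conditional law of $\Phi_\vartheta(\xi_0,W^0,U,\tau)$ given $\Kc_0$. Property (i) of Definition~\ref{def:code} holds because $(\xi_0,W^0)$ is independent of $\Kc$. For (ii), substitute the frozen variables, drop the indicator, and use their conditional independence.

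The sum in \eqref{eq:chain} is now bounded by $C\sum_{j\ge0}2^{-j\gamma}\sqrt{1+j}<\infty$. This proves case (a).

\subsection{Controlled noise}

Suppose now that, for every value $a$ taken by $\alpha$,
\begin{equation}\label{eq:rank}
\bs(t,z,a)=\sum_{l=1}^r\psi_l(a)\,\bs(t,z,a_l),\qquad|\psi_l|\le1,
\end{equation}
with fixed points $a_l\in A$. This holds in two situations.
\begin{itemize}
\item If $\alpha$ takes only the values $a_1,\dots,a_r$, let $\psi_l:=\one_{\{a_l\}}$. The matrix $\psi\psi^\top$ is diagonal, and we put $r_*:=r$.
\item In case (c), let $e_1,\dots,e_r$ be a basis of the span of the entries. (If the span is zero, we are in case (a).) Choose $a_1,\dots,a_r$ to maximize $|\det(e_i(a_l))|$. Cramer's rule gives \eqref{eq:rank}, and we put $r_*:=r^2$.
\end{itemize}
Up to and including \eqref{eq:rbound}, constants do not depend on $r$ or on the points $a_l$.

For an interval $I$, define the matrices
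\[
M^k_I:=\int_I\psi(\alpha_t)(\dd W^k_t)^\top,\qquad M^U_I:=\int_I\psi(\alpha_t)(\dd U_t)^\top,\qquad Q_I:=\int_I\psi\psi^\top(\alpha_t)\,\dd t.
\]
The private increments $M_I^k$ depend on every fine detail of the control, and there are too many of them to record. We shall record only their common bracket $Q_I$.

\paragraph{Construction.}
The intervals of level $j$ are $[u_i,u_{i+1}]$, where now $H:=T4^{-j}$ and $u_i:=iH$. Let $\eta:=(rN)^{-3}$. For an interval $I$ of the finest level $j_*$, put
\[
\hat M^U_I:=\eta\lfloor M^U_I/\eta\rfloor,\qquad
\hat Q_I:=\eta\lfloor Q_I/\eta\rfloor+r\eta\,\mathrm{Id},\qquad
\hat M^k_I:=M^k_I+(\hat Q_I-Q_I)^{1/2}\mathcal N^k_I .
\]
Integer parts are taken entrywise, so $0\le\hat Q_I-Q_I\le2r\eta\,\mathrm{Id}$ as symmetric matrices. The $\mathcal N^k_I$ are auxiliary $r\times d$ matrices with independent standard Gaussian entries. On coarser intervals, define these three quantities by summation.

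Let $\tau_i$ be an auxiliary uniform time in $I=[u_i,u_{i+1}]$, shared by all particles. The process $\tilde Z=Z^{k,j}$ starts at $Z_0^k$, is constant on each $[u_i,u_{i+1})$, and satisfies
\begin{equation}\label{eq:scheme}
\tilde Z_{u_{i+1}}=\tilde Z_{u_i}+H\,\bb(u_i,\tilde Z_{u_i},\alpha^j_{\tau_i})+\sum_{l=1}^r\bs(u_i,\tilde Z_{u_i},a_l)\,(\hat M^k_I,\hat M_I^U)_l^\top,
\end{equation}
where the subscript $l$ denotes the $l$-th row.

\paragraph{Accuracy.}
Without the hats, the last sum in \eqref{eq:scheme} equals $\int_I\bs(u_i,\tilde Z_{u_i},\alpha_t)\,\dd\bW^k_t$, by \eqref{eq:rank}. Over the whole horizon, the hats contribute at most $C4^{j_*}r\sqrt{r\eta}\le CN^{-1/2}\le C2^{-j}$ in $L^p$. Their contribution to the $y$-coordinate is bounded, since $W^k$ does not enter its equation. Sampling the drift creates $4^j$ martingale differences, each bounded by $CH$, whose partial sums are of order $2^{-j}$. Freezing the time variable, rounding the action, and the current incomplete interval each contribute $C2^{-j}$. Lemma~\ref{lem:stab} gives \eqref{eq:level}.

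\paragraph{The code.}
Write $\Gamma_Q$ for the law of an $r\times d$ matrix with independent $\mathcal N(0,Q)$ columns. Let $\Hc_s$ be generated by $\Fc_s^N$ and the matrices $\mathcal N^k_{I'}$ with $k\ge1$ and $I'\subset[0,s]$.

\begin{lemma}\label{lem:dom}
Let $I=[s,t]$ be an interval of some level, and let $Q^*$ be a deterministic positive semidefinite matrix. For every nonnegative function $G$ that is measurable for the product of $\Hc_s$ and the Borel $\sigma$-field,
\[
\E\big[\one_{\{\hat Q_I=Q^*\}}G(\hat M^1_I,\dots,\hat M^N_I)\,\big|\,\Hc_s\big]\le\int G\,\dd\Gamma_{Q^*}^{\otimes N}.
\]
\end{lemma}

\begin{proof}
Consider the stopping time $\varsigma:=\inf\{u\ge s:Q_{[s,u]}\not\le Q^*\}\wedge t$. By continuity, $Q_{[s,\varsigma]}\le Q^*$. With new independent standard Gaussian matrices $\mathcal N^k$, set
\[
\tilde M^k:=M^k_{[s,\varsigma]}+(Q^*-Q_{[s,\varsigma]})^{1/2}\mathcal N^k,\qquad1\le k\le N.
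\]
For deterministic $r\times d$ matrices $\Lambda_k$, the process
\[
u\longmapsto\exp\Big(\mathrm i\sum_k\tr(\Lambda_k^\top M^k_{[s,u]})+\frac12\sum_k\tr(\Lambda_k^\top Q_{[s,u]}\Lambda_k)\Big)
\]
is a bounded martingale. Integrating out the $\mathcal N^k$ and applying optional stopping at $\varsigma$, we find
\[
\E\Big[\exp\Big(\mathrm i\sum_k\tr(\Lambda_k^\top\tilde M^k)\Big)\,\Big|\,\Hc_s\Big]=\exp\Big(-\frac12\sum_k\tr(\Lambda_k^\top Q^*\Lambda_k)\Big).
\]
So $(\tilde M^k)_k$ has conditional law $\Gamma_{Q^*}^{\otimes N}$ given $\Hc_s$.

The event $\{\hat Q_I=Q^*\}$ belongs to $\Fc^N_t$. On it we have $Q_I\le Q^*$, and hence $\varsigma=t$. On the same event, $(\tilde M^k)_k$ and $(\hat M^k_I)_k$ have the same conditional law given $\Hc_s\vee\Fc^N_t$. Indeed, both are obtained from $(M_I^k)_k$ by adding independent matrices with law $\Gamma_{Q^*-Q_I}$. We may therefore replace $\hat M^k_I$ by $\tilde M^k$ on the left side, and then drop the indicator.
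\end{proof}

Let $\theta$ list the entries of $\hat Q_I/\eta$ and $\hat M^U_I/\eta$ over the intervals of level $j$, and the labels of the sampled and terminal actions at levels $j$ and $j-1$. Off-diagonal entries of $\hat Q_I$ are omitted when $\psi\psi^\top$ is diagonal. Then
\[
D_j\le Cr_*4^j,\qquad\log B_j\le C\log(rN).
\]
The increments at level $j-1$ are sums of those at level $j$. Hence $\zeta^{k,j}=\Phi_\theta(\xi_k,(\hat M_I^k)_I)$ for deterministic Borel functions $\Phi_\vartheta$, where $I$ runs over level $j$.

A value $\vartheta$ determines values $Q^*_I$ of the matrices $\hat Q_I$. Let $\nu_\vartheta$ be the image of $\mu_0\otimes\bigotimes_I\Gamma_{Q^*_I}$ under $\Phi_\vartheta$, and let $\Kc_0$ be trivial. Given $\Kc$, the control is known and the noises of particle $0$ keep their law. So $(\xi_0,(\hat M^0_I)_I)$ has conditional law $\mu_0\otimes\bigotimes_I\Gamma_{\hat Q_I}$, which is property (i). For (ii), note that
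\[
\E\Big[\one_{\{\theta=\vartheta\}}\prod_{k=1}^NG(\zeta^{k,j})\Big]\le\E\Big[\prod_I\one_{\{\hat Q_I=Q_I^*\}}\prod_{k=1}^NG\big(\Phi_\vartheta(\xi_k,(\hat M^k_I)_I)\big)\Big].
\]
Apply Lemma~\ref{lem:dom} to the intervals from last to first, and then use the independence of the $\xi_k$. The right side is at most $\nu_\vartheta(G)^N$, as required.

By \eqref{eq:chain}, the left side of \eqref{eq:particle} is at most
\begin{equation}\label{eq:rbound}
C\log N\,\sqrt{\frac{r_*\log(rN)}N}.
\end{equation}
This proves cases (b) and (c).

In case (d), replace $\alpha$ by $\pi_\rho(\alpha)$. By Lemma~\ref{lem:stab} and \eqref{eq:F}, this changes the left side of \eqref{eq:particle} by at most $C\rho^\beta$. The new control satisfies \eqref{eq:rbound} with $r_*=r\le C\rho^{-m}$. The choice $\rho^{m+2\beta}=N^{-1}\log^3N$ makes both terms $O((N^{-1}\log^3N)^\gamma)$. Proposition~\ref{prop:particle} is proved. \qed

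\section{The time discretization error}\label{sec:time}

In this section we prove Proposition~\ref{prop:time}. Only the true system is involved, so we drop the index $0$. Fix $\alpha\in\Ac$, with state $Z$. It is enough to imitate $\alpha$ by a randomized piecewise constant control, for the following reason.

\begin{lemma}\label{lem:random}
On some probability space, let $\xi\sim\mu_0$, let $W',U'$ be Brownian motions, and let $\alpha'$ equal $\alpha'_i\in A$ on $(t_i,t_{i+1}]$. Suppose that $\xi$, $W'$ and the pair $(U',\alpha')$ are independent. Suppose also that, for each $i$, the increments of $U'$ after $t_i$ are independent of $(U'_{\cdot\wedge t_i},\alpha'_0,\dots,\alpha'_i)$. Then the cost of the system driven by $(\xi,W',U',\alpha')$ is at least $\inf_{\Ac_{\Delta t}}J$.
\end{lemma}

\begin{proof}
The conditional law of $\alpha_i'$ given $(U',\alpha'_0,\dots,\alpha'_{i-1})$ depends on $U'$ only through $U'_{\cdot\wedge t_i}$. So the joint law of $(U',\alpha')$ can be realized with each $\alpha'_i$ a function of $U'_{\cdot\wedge t_i}$ and of independent uniform variables. The cost depends only on this law. Freezing the uniform variables expresses it as an average of costs of elements of $\Ac_{\Delta t}$.
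\end{proof}

\subsection{Uncontrolled noise}

Assume (a). Take independent uniform times $\tau_i\in(t_i,t_{i+1})$. Let $\alpha'_0$ be any fixed action, and put $\alpha'_{i+1}:=\alpha_{\tau_i}$. The process $Z$ solves the equation with control $\alpha'$ up to the remainder
\[
\Rc_t=\int_0^t\big(\bb(s,Z_s,\alpha_s)-\bb(s,Z_s,\alpha'_s)\big)\,\dd s.
\]
For $s\in(t_{i+1},t_{i+2}]$, we have $\|\bb(s,Z_s,\alpha'_s)-\bb(\tau_i,Z_{\tau_i},\alpha_{\tau_i})\|_p\le C\sqrt{\Delta t}$. Up to the integral of these errors and boundary terms of size $C\Delta t$, the remainder is a partial sum of the variables
\[
\int_{t_i}^{t_{i+1}}\bb(s,Z_s,\alpha_s)\,\dd s-\Delta t\,\bb(\tau_i,Z_{\tau_i},\alpha_{\tau_i}).
\]
Given $(Z,\alpha)$, they are independent, centered and bounded by $C\Delta t$. Hence
\begin{equation}\label{eq:sample}
\big\|\sup_t|\Rc_t|\big\|_p\le C\sqrt{\Delta t}.
\end{equation}
Lemma~\ref{lem:stab}, \eqref{eq:F} and Lemma~\ref{lem:random} prove case (a).

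\subsection{Controlled noise}

\begin{lemma}\label{lem:finite}
If $\alpha\in\Ac$ takes only $r$ values $a_1,\dots,a_r$, then
\[
\inf_{\Ac_{\Delta t}}J\le J(\alpha)+C\sqrt{r\kappa},\qquad\kappa:=(1+\log r)\Delta t,
\]
with $C$ independent of $r$ and of the values.
\end{lemma}

The new system will use each action for almost the same total time as the old one. The two systems have different Brownian motions. For each action, the difference between the noises that they have received is kept in a small Gaussian reservoir.

\begin{proof}
The costs are bounded, so we may assume $r\kappa\le1$.

\emph{Step 1: the new control.}
Write $\chi_l:=\one_{\{\alpha=a_l\}}$, $\chi'_l:=\one_{\{\alpha'=a_l\}}$ and $w_l(t):=\int_0^t(\chi_l-\chi_l')\,\dd s$. On $(t_i,t_{i+1}]$, let $\alpha':=a_l$, where $l$ is the first index that maximizes $w_l(t_i)$. We claim that $|w_l|\le\kappa$.

Since $\sum_lw_l=0$, the chosen index has $w_l(t_i)\ge0$. Only that coordinate can decrease during the step, so $w_l\ge-\Delta t$ at all times. Next we show, by induction over the steps, that the average of $w_l$ over any set $S$ of $k$ indices is at most $\Delta t\sum_{q=k}^{r-1}1/q$. If $S$ contains the chosen index, the average does not increase during the step. Otherwise, its initial value is at most the average over $S$ and the chosen index together, and it increases by at most $\Delta t/k$. This completes the induction, and $k=1$ gives the claim.

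Put $c_l:=2\kappa-w_l$. Then $\kappa\le c_l\le3\kappa$ and $\dot c_l=\chi'_l-\chi_l$. The processes $\chi_l,\chi'_l,c_l$ are adapted to $U$.

\emph{Step 2: the new noise.}
Add a Brownian motion $\hat\bW=(\hat W,\hat U)$ in $\R^{2d}$ and vectors $R_l(0)\sim\mathcal N(0,2\kappa\,\mathrm{Id}_{2d})$, independent of each other and of $(\xi,\bW)$. Define $R_l$ and $\bW'=(W',U')$ by
\begin{equation}\label{eq:R}
\dd R_l=\chi'_l\Big(\frac{R_l}{c_l}\,\dd t+\dd\hat\bW\Big)-\chi_l\,\dd\bW,\qquad
\bW'_t:=\hat\bW_t+\sum_l\int_0^t\chi'_l\frac{R_l}{c_l}\,\dd s .
\end{equation}
Thus $\dd R_l=\chi'_l\,\dd\bW'-\chi_l\,\dd\bW$. Let $\mathfrak n(c,\cdot)$ be the density of $\mathcal N(0,c\,\mathrm{Id}_{2d})$, and set
\[
E_l(t):=\exp\int_0^t\frac{\chi'_l}{c_l}\,\dd s,\qquad
\Dc_t:=\prod_{l=1}^r\frac{\mathfrak n(c_l(t),R_l(t))}{\mathfrak n(c_l(0),R_l(0))}\,E_l(t)^{2d}.
\]
Let $\Sc:=\sigma(\xi,\bW,\hat\bW)$. By \eqref{eq:R}, the vector $R_l(t)-E_l(t)R_l(0)$ is $\Sc$-measurable. A change of variables in the integral over $(R_l(0))_l$ gives, for $G\ge0$,
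\begin{equation}\label{eq:cv}
\E\big[\Dc_t\,G(R_1(t),\dots,R_r(t))\,\big|\,\Sc\big]=\int G(x)\prod_l\mathfrak n(c_l(t),x_l)\,\dd x .
\end{equation}
In particular, $\E[\Dc_t\mid\Sc]=1$. It\^o's formula and $\dot c_l=\chi_l'-\chi_l$ give
\[
\dd\log\big(\mathfrak n(c_l,R_l)E_l^{2d}\big)=\frac{R_l}{c_l}\cdot(\chi_l\,\dd\bW-\chi'_l\,\dd\hat\bW)-(\chi_l+\chi'_l)\frac{|R_l|^2}{2c_l^2}\,\dd t .
\]
The martingale terms for different $l$ are orthogonal. So $\Dc$ is a stochastic exponential with mean one, and hence a martingale. Let $\Q':=\Dc_T\,\Q$. By \eqref{eq:cv} and Girsanov's theorem, it has three properties:
\begin{itemize}
\item $\Q'=\Q$ on $\Sc$. In particular, $Z$ keeps its law.
\item For each $t$, given $\Sc$, the vectors $R_l(t)$ are independent with laws $\mathcal N(0,c_l(t)\mathrm{Id})$.
\item $\bW'$ is a Brownian motion for the full filtration.
\end{itemize}

We check the hypotheses of Lemma~\ref{lem:random} under $\Q'$. The condition on the increments of $U'$ follows from the third property. Let $\Uc$ be generated by $U$, $\hat U$ and the last $d$ coordinates of the $R_l(0)$. The pair $(U',\alpha')$ is $\Uc$-measurable. Splitting the coordinates into two groups gives $\Dc=\Dc^W\Dc^U$, where $\Dc^U$ is $\Uc$-measurable.

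Now add $\Uc$ to the initial $\sigma$-field. Under $\Q$, the pair $(W,\hat W)$ remains a Brownian motion, and the computation above shows that $\Dc^W$ is an exponential martingale. The density process of $\Q'$ for this filtration is $\Dc_T^U\Dc^W_t$. By Girsanov's theorem, $W'$ is a $\Q'$-Brownian motion independent of $\Uc\vee\sigma(\xi)$. On that $\sigma$-field the density is $\Dc^U_T$, so $\xi$ remains independent of $\Uc$. Thus Lemma~\ref{lem:random} applies to $(\xi,W',U',\alpha')$.

\emph{Step 3: the remainder.}
Write $\bb_l(t):=\bb(t,Z_t,a_l)$ and $\bs_l(t):=\bs(t,Z_t,a_l)$. The old state $Z$ solves the equation with control $\alpha'$ and noise $\bW'$ up to the remainder
\[
\Rc_t=\sum_l\int_0^t\bb_l\,\dd w_l-\sum_l\int_0^t\bs_l\,\dd R_l .
\]
The integrands need not be semimartingales, so we average them before integrating by parts. Let $\varrho^l_t:=E_l(t)^{-1}(\delta_0+\dd E_l)$, a probability measure on $[0,t]$. Let $\bar\bb_l(t)$, $\bar\bs_l(t)$ and $\bar Z_l(t)$ be the averages of $\bb_l$, $\bs_l$ and $Z$ against it. Each such average satisfies $\dot{\bar\varphi}=(\chi'_l/c_l)(\varphi-\bar\varphi)$. Integration by parts and \eqref{eq:R} give
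\begin{align}
\int_0^t\bs_l\,\dd R_l&=\big[\bar\bs_lR_l\big]_0^t+\int_0^t(\bs_l-\bar\bs_l)(\chi'_l\,\dd\hat\bW-\chi_l\,\dd\bW),\label{eq:ibp1}\\
\int_0^t\bb_l\,\dd w_l&=\bar\bb_l(t)w_l(t)+\int_0^t(\bb_l-\bar\bb_l)\Big(\chi_l-\chi'_l-\chi_l'\frac{w_l}{c_l}\Big)\,\dd s.\label{eq:ibp2}
\end{align}
In \eqref{eq:ibp1}, the drift of $R_l$ cancels the derivative of $\bar\bs_l$.

By Jensen's inequality, $|\bb_l-\bar\bb_l|^2+|\bs_l-\bar\bs_l|^2\le Cv_l$, where
\[
v_l(t):=\int\big(t-s+|Z_t-Z_s|^2\big)\,\varrho^l_t(\dd s).
\]
Expanding the square and applying It\^o's formula, we get
\[
\dd v_l=-\frac{\chi'_l}{c_l}v_l\,\dd t+\dd\Theta_l,\qquad \dd\Theta_l:=2(Z-\bar Z_l)\cdot\dd Z+\big(1+|\bs(t,Z,\alpha)|^2\big)\,\dd t .
\]
It follows that
\[
\dd\big((c_l+\kappa)v_l\big)=-\Big(\chi_l+\frac\kappa{c_l}\chi_l'\Big)v_l\,\dd t+(c_l+\kappa)\,\dd\Theta_l .
\]
Here $v_l\ge0$, $v_l(0)=0$, $\kappa/c_l\ge\frac13$ and $|Z-\bar Z_l|\le2\sup_t|Z_t-Z_0|$. Taking expectations under $\Q$ gives
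\begin{equation}\label{eq:track}
\E\int_0^T(\chi_l+\chi'_l)\,v_l\,\dd t\le C\kappa .
\end{equation}

The integrals on the right of \eqref{eq:ibp1} and \eqref{eq:ibp2} are $\Sc$-measurable, so we may compute their moments under $\Q$. We use It\^o's isometry for the first and the Cauchy--Schwarz inequality for the second, together with $|w_l|\le c_l$ and $\sum_l(\chi_l+\chi_l')=2$. By \eqref{eq:track}, their sums over $l$ have second moments at most $Cr\kappa$. Under $\Q'$, the sum $\sum_l\bar\bs_l(t)R_l(t)$ has second moment at most $Cr\kappa$, by the second property in Step 2. Finally, $|\sum_l\bar\bb_lw_l|\le Cr\kappa$. Therefore $\sup_t\|\Rc_t\|_{L^2(\Q')}\le C\sqrt{r\kappa}$.

Apply Lemma~\ref{lem:stab} and \eqref{eq:F} under $\Q'$, the latter with $p=1$. The cost of the new system is at most $J(\alpha)+C\sqrt{r\kappa}$, and Lemma~\ref{lem:random} completes the proof.
\end{proof}

Lemma~\ref{lem:finite} proves case (b) of Proposition~\ref{prop:time}. In cases (c) and (d), apply it to $\pi_\rho(\alpha)$ with $\rho^{m+2\beta}=n^{-1}\log n$. This gives
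\[
\inf_{\Ac_{\Delta t}}J\le J(\alpha)+C\rho^\beta+C\sqrt{\rho^{-m}n^{-1}\log n}\le J(\alpha)+C(n^{-1}\log n)^\gamma .
\]
Proposition~\ref{prop:time} is proved. \qed

\section{The mean-field problem}\label{sec:mf}

We prove Theorem~\ref{thm:mf} by treating the measure argument as part of the control. A \emph{flow} is an $\mathbb F^N$-predictable process $\nu$ with values in $\Pc(\R^d)$. For $\alpha\in\Ac_N$ and a flow $\nu$, let $Z^k$ solve \eqref{eq:Z} with measure argument $\nu_t$, and let $J(\alpha,\nu)$ be the cost of particle $0$. Define its filter and the \emph{defect} of the pair by
\[
\Pi_t(\varphi):=\frac{\E[L_t^0\varphi(X^0_t)\mid\Fc_t^N]}{\E[L^0_t\mid\Fc^N_t]},\qquad
\mathfrak D(\alpha,\nu):=\sup_{0<t\le T}\|\dbl(\nu_t,\Pi_t)\|_4 .
\]
Conditioning on $\Fc_T^N$ gives the same filter, which therefore has a continuous version. For $\alpha\in\Ac$ and $\nu$ adapted to $U$, the equation $\nu=\Pi$ is \eqref{eq:filter}.

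Let $Z,Z'$ be two extended states under a probability $P$, with weights $L,L'$. The $\dbl$-distance between the normalized weighted laws of their positions is at most
\begin{equation}\label{eq:norm}
3\,P\big[(L+L')|Z-Z'|\big]\,P[1/L].
\end{equation}
This follows by subtracting the two ratios and using $1/P[L]\le P[1/L]$. We apply it with $P$ a conditional law, or the uniform measure on the particle indices. In both cases, an error in the states in $L^{4p}$ gives an error of the same order in the measures in $L^p$. In particular,
\begin{equation}\label{eq:holder}
\|\dbl(\Pi_t,\Pi_s)\|_p\le C|t-s|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:mfstab}
Let Assumption~\ref{ass:mf} hold. For two pairs $(\alpha,\nu)$ and $(\alpha',\nu')$, put
\[
\eta:=\mathfrak D(\alpha,\nu)+\mathfrak D(\alpha',\nu')+\Big(\E\int_0^T|\alpha_t-\alpha'_t|^{4\beta}\,\dd t\Big)^{1/4}.
\]
Then $\sup_{t>0}\|\dbl(\nu_t,\nu'_t)\|_{3/2}+|J(\alpha,\nu)-J(\alpha',\nu')|\le C\eta$.
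\end{lemma}

\begin{proof}
Drop the index $0$, and let $\bP:=L_T\Q$ and $\bP':=L'_T\Q$. Given $\Fc^N_t$, the measure $\Pi_t$ is the $\bP$-conditional law of $X_t$, and $\Pi'_t$ is the $\bP'$-conditional law of $X'_t$. Compare both with the $\bP$-conditional law of $X'_t$. Pinsker's inequality, the chain rule for relative entropy and Girsanov's theorem give
\[
\E^{\bP}\dbl(\Pi_t,\Pi'_t)^2\le2\,\E^\bP|X_t-X'_t|^2+2\,\E^\bP\int_0^t|h(s,X_s,\alpha_s)-h(s,X'_s,\alpha'_s)|^2\,\dd s .
\]
Under $\bP$, the process $U$ is a Brownian motion plus a bounded drift. Hence
\[
\E^\bP|Z_t-Z'_t|^2\le C\,\E^\bP\int_0^t\big(|Z_s-Z'_s|^2+\dbl(\nu_s,\nu'_s)^2+|\alpha_s-\alpha_s'|^{2\beta}\big)\,\dd s .
\]
For any variable $\zeta$, H\"older's inequality gives $C^{-1}\|\zeta\|_{3/2}^2\le\E^\bP\zeta^2\le C\|\zeta\|_4^2$. So the function $u(t):=\E^\bP[|Z_t-Z_t'|^2+\dbl(\nu_t,\nu'_t)^2]$ satisfies $u(t)\le C\eta^2+C\int_0^tu(s)\,\dd s$ for $t>0$. Thus $u\le C\eta^2$, which gives the first bound. The difference of the costs is at most $C\,\E[(L_T+L_T')(|Z_T-Z'_T|+\dbl(\nu_T,\nu_T'))]\le C\eta$.
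\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mf}]
\emph{Step 1: the true system.}
Fix $\alpha\in\Ac_N$. On a grid with $n$ steps, define a flow $\nu^n$ recursively, by letting $\nu^n_t$ be its own filter at the last grid time up to $t$. By \eqref{eq:holder}, its defect is $O(n^{-1/2})$. By Lemma~\ref{lem:mfstab}, the flows $\nu^{2^l}$ converge almost surely at each time to a flow $\nu$. Since $\dbl$ is bounded, they also converge in every $L^p$, uniformly in time. Lemma~\ref{lem:stab} and \eqref{eq:norm} show that the filters converge too, so $\nu$ has zero defect. It is the only such flow, by Lemma~\ref{lem:mfstab}. Denote its continuous version by $\mu^\alpha$, and put $J(\alpha):=J(\alpha,\mu^\alpha)$.

If $\alpha\in\Ac$, the whole construction is adapted to $U$. This proves well-posedness. For $\alpha\in\Ac_N$, freezing $(\xi_k,W^k)_{k\ge1}$ almost surely yields a control in $\Ac$ and a flow equal to its own filter. Hence $J(\alpha)\ge V_0$.

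Every $\alpha\in\Ac$ is a limit in $L^2(\dd t\otimes\Q)$ of elements of $\Ac_{\Delta t}$: average $\alpha$ over the preceding step and take a nearest point of $A$. By Lemma~\ref{lem:mfstab}, $\inf_{\Ac_{\Delta t}}J\to V_0$. For (i), it therefore suffices to show that $J^N-J$ and $J^{N,\Delta t}-J$ tend to $0$ uniformly in the control.

\emph{Step 2: the particle flow has a small defect.}
Let $\nu$ be either $\mu^N$ or the piecewise constant weighted empirical flow of the Euler scheme. Let $\Pi^N$ be the normalized weighted empirical flow of the continuous-time particles driven by $(\alpha,\nu)$. In the first case $\Pi^N=\nu$. In the second, \eqref{eq:euler} and \eqref{eq:norm} give $\sup_t\|\dbl(\Pi^N_t,\nu_t)\|_4\le C\sqrt{\Delta t}$, and the average cost of these particles is within $C\sqrt{\Delta t}$ of $J^{N,\Delta t}(\alpha)$.

The coefficients are bounded, and the weights and their inverses have bounded moments. So the expected masses of $\{|x|>R\}$ under $\nu_t$, $\Pi_t^N$ and $\Pi_t$ tend to $0$ as $R\to\infty$, uniformly in all parameters. For each $R$ and $\eta>0$ there is a Borel map $\pi$ on $\Pc(\R^d)$ with finite range such that
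\[
\dbl(\mu,\pi(\mu))\le\eta+2\mu(|x|>R).
\]
It is obtained by moving the mass to a finite grid and rounding the weights. The control $(\pi_\eta(\alpha),\pi(\nu))$ takes values in a fixed finite set, so case (b) of Proposition~\ref{prop:particle} applies to it. Lemma~\ref{lem:stab} and \eqref{eq:F} bound the effect of this replacement.

Let $N\to\infty$, and then $R\to\infty$ and $\eta\to0$. We find that the left side of \eqref{eq:particle}, for the control $(\alpha,\nu)$, tends to $0$ uniformly in $t$, $\alpha$ and $\Delta t$. This holds for $F_*$, which now has the argument $\nu_T$, and for $e^y\varphi(x)$ with $\varphi$ bounded and Lipschitz.

The first choice shows that the particle cost minus $J(\alpha,\nu)$ tends to $0$ uniformly. The second gives $\|\Pi_t^N(\varphi)-\Pi_t(\varphi)\|_4\to0$ uniformly, after normalization. On each ball, the functions defining $\dbl$ form a compact set for the uniform norm. Together with the tail bound, this gives $\sup_{t>0}\|\dbl(\Pi^N_t,\Pi_t)\|_4\to0$ uniformly. Thus $\mathfrak D(\alpha,\nu)\to0$ uniformly as $N\to\infty$ and $\Delta t\to0$. By Lemma~\ref{lem:mfstab}, so does $J(\alpha,\nu)-J(\alpha)$. This proves (i).

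\emph{Step 3: rates.}
Under the hypotheses of (ii), replace $\dbl$ in the defect and in Lemma~\ref{lem:mfstab} by $|\mu(\phi)-\mu'(\phi)|$. The proof of that lemma uses only that this pseudo-distance is at most $C\dbl$ and that the data are Lipschitz for it.

The pair $(\alpha,\nu(\phi))$ is a control with values in a compact subset of $\R^{m+m'}$. The enlarged problem is in case (a) if the original one is, and in case (c) if the original one is in case (b) or (c). So Proposition~\ref{prop:particle} applies directly in Step 2, with the test functions $F_*$, $e^y$ and the coordinates of $e^y\phi(x)$. We obtain, uniformly in $\alpha$,
\[
|J^N(\alpha)-J(\alpha)|\le C\varepsilon_N,\qquad|J^{N,\Delta t}(\alpha)-J(\alpha)|\le C\big(\varepsilon_N+\sqrt{\Delta t}\big).
\]

It remains to show that $\inf_{\Ac_{\Delta t}}J\le V_0+C\sqrt{\Delta t}$ in case (a). Take $\alpha\in\Ac$, keep the flow $\mu^\alpha$ fixed, and sample $\alpha'$ as in Section~\ref{sec:time}. By \eqref{eq:holder}, the estimate \eqref{eq:sample} still holds. Choose a value of the sampling times for which it holds with $p=16$. Then $\alpha'\in\Ac_{\Delta t}$, and Lemma~\ref{lem:stab}, \eqref{eq:F} and \eqref{eq:norm} give
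\[
|J(\alpha',\mu^\alpha)-J(\alpha)|+\mathfrak D(\alpha',\mu^\alpha)\le C\sqrt{\Delta t}.
\]
Lemma~\ref{lem:mfstab}, applied to $(\alpha',\mu^\alpha)$ and $(\alpha',\mu^{\alpha'})$, yields $J(\alpha')\le J(\alpha)+C\sqrt{\Delta t}$.
\end{proof}

\section{Examples}\label{sec:examples}

In the three examples below, $T=1$ and $b=\sigma=\sigma_0=h=0$.

\paragraph{The exponents $1/2$ are optimal.}
Let $A=\{-1,1\}$ and $g=0$. Let the first coordinate of $\xi_k$ be $\pm1$ with equal probabilities, and take
\[
f(t,x,a)=a\sin(\pi x_1/2)+\upsilon(t),\qquad\upsilon(t):=\sum_{j\ge0}2^{-j/2}\big(1-\cos(2^{j+1}\pi t)\big).
\]
The Weierstrass function $\upsilon$ is $\frac12$-H\"older, so the example belongs to cases (a) and (b). Observations carry no information, and $V_0=\int_0^1\upsilon$. The planner can act on the sign of the empirical mean, as in \cite[Proposition 3.1]{BEHZ}. For $n=2^l$, the Riemann sum integrates the terms of $\upsilon$ with $j<l$ exactly, and the other terms vanish on the grid. Hence
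\[
V_0-V_0^{N,\Delta t}=\E\Big|\frac1N\sum_{k=1}^N\xi_{k,1}\Big|+\sum_{j\ge l}2^{-j/2}\ge\frac1{\sqrt{3N}}+\sqrt{\Delta t},
\]
by Khintchine's inequality. The second term here reflects the time regularity allowed by Assumption~\ref{ass}.

\paragraph{Continuity in the action is not enough.}
Let $\mu_0$ be uniform on $[0,1]^d$, let $A\subset[0,1]$ be the Cantor set, and let $g=0$. The $1$-Lipschitz functions on the cube with mean zero form a compact metric space. There is therefore a continuous map $a\mapsto f(\cdot,a)$ from $A$ onto this space. Extend these functions to $\R^d$ by projection on the cube. All of Assumption~\ref{ass} holds, except that $f$ is only continuous in $a$.

We have $V_0=0$. The planner can select the distance to $\{\xi_1,\dots,\xi_N\}$ minus its mean. That mean is at least $c_dN^{-1/d}$, since $N$ balls of radius $2c_dN^{-1/d}$ cover at most half of the cube when $c_d$ is small. Thus $V_0-V_0^N\ge c_dN^{-1/d}$, although $m=1$.

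\paragraph{General dependence on the filter.}
With the same $\mu_0$, take $f=0$ and $g(x,\mu)=\dbl(\mu,\mu_0)$. Then $V_0=0$. Testing against the distance to the sample, truncated at $1$, gives $V_0^N\ge c_dN^{-1/d}$. So Assumption~\ref{ass:mf} alone cannot give a dimension-free rate in Theorem~\ref{thm:mf}.

\section{Conclusion}\label{sec:ccl}

Under Assumption~\ref{ass}, the fully discrete particle scheme converges with exponents that do not depend on the dimension of the hidden state. The rate is optimal when the noise and the observation are uncontrolled. It is optimal up to a logarithmic factor when the action set is finite.

Several questions remain. We do not know whether the logarithms in cases (b) and (c) are necessary. We do not claim that the exponent $\gamma$ is optimal. For $m>2\beta$, it is below the order $1/4$ known for time discretization under full observation. The rates require bounded data, so they do not cover the linear--quadratic and financial examples of \cite{LTY}. Finally, the constants grow with the horizon, as is to be expected of a weighted scheme without resampling.

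\end{document}
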